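# Sharp worst-case complexity of active-set Newton methods for quadratic problems with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case behavior, on quadratic functions, of active-set methods that take Newton steps within the faces of a box and leave the faces by Spectral Projected Gradient (SPG) steps. For strictly convex quadratics with $n$ variables and condition number $\kappa$, we show that the worst-case number of iterations needed to find an $\epsilon$-approximate stationary point is of order exactly $n\kappa\log(1+\kappa^{-1}\epsilon^{-2})$, provided that $n$ is large enough. Thus, even when one Newton step solves each face, the method can be $n$ times slower than the projected gradient bound, and the $\sqrt\kappa$ rate of Krylov solvers is lost. We also prove that the $\mathcal O(n\epsilon^{-2})$ bound of Birgin, Grapiglia, and Marcondes is sharp in $n$ and $\epsilon$ simultaneously. Finally, we construct strictly convex quadratics with integer data of polynomial size on which the method performs $6(3^{n/16}-1)$ iterations. The examples assume exactly solved Newton systems and are valid for every choice of the spectral stepsizes.

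## 1 Introduction

Minimization over a box is a basic task in continuous optimization, both in its own right and as a subproblem of augmented Lagrangian methods. Active-set methods approach it by running a fast unconstrained solver within a face and changing faces when the gradient indicates that some bounds should be released. Gencan [3] is a well-known example. Recently, Birgin, Grapiglia, and Marcondes [2], building on [4], combined Newton directions computed by MINRES with SPG steps and proved a bound of $\mathcal O(n\epsilon^{-2})$ iterations. This is $n$ times the bound for the projected gradient method alone. The proof gives the Newton direction no more credit than a gradient direction, and it allows $n$ steps with negligible decrease after each productive one. It is natural to ask whether these losses are real, at least for strictly convex quadratics, where Newton's method is at its best.

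The quadratic case has a long history [15, 19, 24]. Finite termination is usually proved by observing that the number of faces is finite. Dostál and Schöberl [8] obtained a linear rate $1-\Theta(1/\kappa)$ for a method of this family, whereas accelerated projected gradient methods have rate $1-\Theta(1/\sqrt\kappa)$ [20]. Obstacle problems, in which the active set recedes one layer at a time, are the usual source of slow examples; see [21] for a recent study. For a discretized Laplacian, however, this mechanism accounts only for about $\sqrt\kappa$ changes of face. The unconstrained examples of Cartis, Gould, and Toint [5] explain the factor $\epsilon^{-2}$, but not the factor $n$.

Exponential examples in the tradition of Klee and Minty [18] are known for single-pivot methods on strictly convex problems [7, 13], and for the single-pivot active-set method on nonconvex problems [1, 10]. Among methods that release all bounds with wrong multipliers at once, infeasible variants may cycle [6], and a globalized variant may take $n$ iterations [12]. We are not aware of a superpolynomial lower bound, or of a lower bound linear in $\kappa$, for feasible methods that release all such bounds and solve the faces of a strictly convex quadratic exactly.

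We show that the losses are real. Theorem 2.4 proves that the bound of [2] is attained. Theorem 2.7 gives the exact order of complexity on strictly convex quadratics, and Theorem 2.10 gives an exponential lower bound in the dimension. The main difficulty is that, by convexity, the gradient keeps releasing variables that lead towards the solution. In our examples these variables are released in the wrong combinations, and the next Newton step returns them to their bounds.

Section 2 describes the method and presents the upper bound and the three examples. The last section gives conclusions and the limits of the results.

## 2 Problem definition and worst-case examples

We study the minimization of a quadratic function $f$ over a box $\Omega\subseteq\mathbb R^n$ whose sides have positive, possibly infinite, length. Let $\mathcal I(x)$ be the set of variables that are free at $x$. The reduced gradient is
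$$\nabla_\Omega f(x)=x-P_\Omega(x-\nabla f(x)).$$
We write $\nabla_\Omega f=\nabla^I_\Omega f+\nabla^A_\Omega f$, where the first term keeps the free components and the second keeps the others. If the Hessian restricted to $\mathcal I(x)$ is positive definite, the *Newton point* $\hat x$ is the minimizer of $f$ over the affine hull of the face of $x$.

> **Algorithm 1.** Active-set Newton method with SPG [2], for quadratics
>
> **Step 0.** Take $x\in\Omega$, $\epsilon\ge0$, $\theta\in(0,1)$, $\rho\in(0,1/2)$, an integer $m\ge0$, and $0<\lambda_{\min}\le\lambda_{\max}$.
>
> **Step 1.** If $\|\nabla_\Omega f(x)\|\le\epsilon$, stop. If $\|\nabla^I_\Omega f(x)\|\ge\theta\|\nabla_\Omega f(x)\|$, go to Step 3.
>
> **Step 2** (leaving iteration). Choose any $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and let $d=P_\Omega(x-\nabla f(x)/\lambda)-x$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x+td)\le f(x)+\rho t\langle\nabla f(x),d\rangle$. Replace $x$ by $x+td$ and go to Step 1.
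>
> **Step 3** (Newton iteration). Let $d=\hat x-x$. If $f(P_\Omega(\hat x))\le f(x)$, set $t=1$. Otherwise, let $t$ be the largest feasible stepsize along $d$. Choose any $j\in\{0,\dots,m\}$ with $f(P_\Omega(x+2^jtd))\le f(P_\Omega(x+td))$. Replace $x$ by $P_\Omega(x+2^jtd)$ and go to Step 1.

Algorithms 1–3 of [2], with the extrapolation of [2, Section 3.1.3], reduce to this scheme under two conditions. MINRES must solve the Newton systems exactly, and the reduced Hessians must have their eigenvalues in $[1/a_1,1/a_2]$, where $a_1\ge1>a_2>0$ are the safeguards of [2]. In that case the safeguards leave the Newton direction unchanged, $f$ decreases on the segment from $x$ to $\hat x$, and no backtracking occurs within the faces. All results below hold for every admissible choice of $\lambda$ and $j$.

Denote the initial point by $x^0$. We use the following normalizations.

> **A1.** $\kappa^{-1}I\preceq\nabla^2f\preceq I$.
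>
> **A2.** $f(x^0)-\inf_\Omega f\le1$.

For $\epsilon>0$, let
$$\Lambda=\kappa\log\left(1+\frac1{\kappa\epsilon^2}\right).$$
This quantity behaves like $2\kappa\log(1/\epsilon)$ as $\epsilon\to0$ and increases to $\epsilon^{-2}$ as $\kappa\to\infty$. The first lemma is the upper bound that we intend to match. It combines the standard projected gradient estimate with the counting argument of [2].

**Lemma 2.1.** *Suppose that A1 and A2 hold, and let $c=\frac\rho3\min\{1,\lambda_{\min}/2\}\min\{1,1/\lambda_{\max}\}$. Then Algorithm 1 performs at most $\Lambda/c$ leaving iterations and at most $n+(n+1)\Lambda/c$ iterations in total.*

*Proof.* Consider a leaving iteration and write $g=\nabla f(x)$. The direction $d$ minimizes $M_\lambda(v)=\langle g,v\rangle+\frac\lambda2\|v\|^2$ over $\Omega-x$, so $\langle g,d\rangle\le-\lambda\|d\|^2$. Since $\|\nabla^2f\|\le1$, the Armijo condition holds whenever $t\le\lambda$. Hence
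$$t\ge\min\{1,\lambda_{\min}/2\}.\tag{1}$$
Let $r=\min\{1,1/\lambda\}$. For every $v\in\Omega-x$,
$$\langle g,d\rangle\le M_\lambda(d)\le M_\lambda(rv)\le rM_1(v).$$
The choice $v=-\nabla_\Omega f(x)$ gives $M_1(v)\le-\epsilon^2/2$. If $x^*$ is the minimizer, the choice $v=(x^*-x)/\kappa$ gives $M_1(v)\le-(f(x)-f(x^*))/\kappa$. Therefore the iteration multiplies $f(x)-f(x^*)+\kappa\epsilon^2$ by at most $1-c/\kappa$. This quantity never increases and lies in $[\kappa\epsilon^2,1+\kappa\epsilon^2]$, which proves the first claim.

A Newton iteration either fixes a free variable or ends at the minimizer of the current face. Thus at most $n$ Newton iterations are consecutive. ∎

### 2.1 Chains of faces that the method must follow

Let $q$ be a quadratic on a box $B$. We call $z\in B$ *face-stationary* if $\partial_iq(z)=0$ for all $i\in\mathcal I(z)$. For such a point, let $w(z)$ be the part of the gradient with the wrong sign. That is, $w_i(z)=\partial_iq(z)$ if $[\nabla_Bq(z)]_i\ne0$, and $w_i(z)=0$ otherwise. Define
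$$\mathcal G(z)=\mathcal I(z)\cup\operatorname{supp}w(z).$$
Suppose that $w(z)\neq0$ and that $\nabla^2q$ is positive definite on the variables in $\mathcal G(z)$. A point $z^+\in B$ is the *successor* of $z$ if
$$z_i^+=z_i\ \text{ for } i\notin\mathcal G(z),\qquad\partial_iq(z^+)=0\ \text{ for } i\in\mathcal G(z).\tag{2}$$
Then $z^+$ is face-stationary and $q(z^+)<q(z)$. A *chain of length $T$* is a sequence $z^0,\dots,z^T$ in which each point is the successor of the previous one.

Algorithm 1 could escape from a chain by making two leaving iterations in a row. To prevent this, we give each variable an unconstrained copy and set
$$f(x,y)=\nu\Big(q(x)+\tfrac12\|y-Kx\|^2\Big),\qquad x\in B,\quad y\text{ unconstrained},\tag{3}$$
with $\nu,K>0$. The next lemma shows that this works for all stepsizes.

**Lemma 2.2.** *Let $L\ge\max\{1,\|\nabla^2q\|\}$ and $K\ge L/(1-\theta)$. Let $z$ be face-stationary with $w(z)\ne0$, and suppose that $2\|w(z)\|/(K^2-L)$ is smaller than every side of $B$. Apply Algorithm 1 with $\epsilon=0$ to (3), starting at $(z,Kz)$.*

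*(a) The first iteration is a leaving iteration. It produces $(z+\Delta,Kz)$ with $\|\Delta\|\le2\|w(z)\|/(K^2-L)$ and $\mathcal I(z+\Delta)=\mathcal G(z)$.*

*(b) If $z$ has a successor $z^+$, the second iteration is a Newton iteration and produces $(z^+,Kz^+)$.*

*Proof.* The gradient of $f$ at $(z,Kz)$ is $(\nu\nabla q(z),0)$. Thus $\nabla^I_\Omega f=0\ne\nabla_\Omega f$, and Step 2 moves exactly the variables in the support of $w(z)$. As $f$ does not increase,
$$0\ge-\|w(z)\|\|\Delta\|+\tfrac12(K^2-L)\|\Delta\|^2.$$
This bounds $\|\Delta\|$ and shows that no variable reaches its opposite bound, proving (a).

At the new point, $\nabla_yf=-\nu K\Delta$. For $i\notin\mathcal G(z)$, the $i$th component of the reduced gradient was zero, the variable has not moved, and $\partial_if$ has changed by $\nu[\nabla^2q\,\Delta]_i$. Consequently,
$$\|\nabla^I_\Omega f\|\ge\nu K\|\Delta\|,\qquad\|\nabla^A_\Omega f\|\le\nu L\|\Delta\|.\tag{4}$$
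Since $\theta(1+L/K)\le\theta(2-\theta)<1$, Step 3 is selected. Minimizing first over $y$ shows that the Newton point is $(z^+,Kz^+)$. It is feasible, and it is the unique minimizer over an affine set containing all trial points of Step 3. Hence it is the next iterate. ∎

### 2.2 Example that attains the factor $n$

We now insert many Newton iterations into each link of a chain. The chain must have the following structure.

> **A3.** The points $z^0,\dots,z^T$ form a chain for $q$ on $B$, with $\|\nabla^2q\|\le16$, and no $\|w(z^k)\|$ exceeds a side of $B$. There are a matrix $V$ with $\|V\|\le4$ and numbers $b_1,\dots,b_T>0$ such that $Vz^k=(b_1,\dots,b_k,0,\dots,0)\in\mathbb R^T$ for all $k$. For $k<T$ and every $d$ supported in $\mathcal G(z^k)$,
> $$q(z^k)-q(z^{k+1})=\tfrac12b_{k+1}^2,\qquad\langle\nabla^2q\,d,d\rangle\ge[Vd]_{k+1}^2.$$

The points $z^k$ are then affinely independent. Choose affine functions $\pi_k$ with $\pi_k(z^k)=1$ and $\pi_k(z^i)=0$ for $i\ne k$. For $a\in\{0,1\}$, let $c_a$ be the sum of the $\pi_k$ with $k\not\equiv a\pmod 2$.

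Given an integer $J\ge0$ and a small $\delta>0$, introduce variables $p_k\ge0$ and $u_{aj}\ge0$, and define
$$Q_\delta(x,p,u)=q(x)+\sum_{k=1}^T\Big[\tfrac12p_k^2+p_k\big(\tfrac12[Vx]_k-\delta\pi_{k-1}(x)\big)\Big]+\sum_{a=0}^1\sum_{j=1}^J\Big[\tfrac12u_{aj}^2+\delta u_{aj}\big(c_a(x)-\delta^{j+1}\big)\Big].$$
The variables $u_{aj}$ will be released together and fixed again one at a time. The variables $p_k$ cause the projected Newton point to be rejected in the meantime.

In this subsection and the next, we write $\xi=(x,p,u)$ and set
$$K=\frac{20}{1-\theta},\qquad\nu=\frac1{2K^2},\qquad f(\xi,y)=\nu\Big(Q_\delta(\xi)+\tfrac12\|y-K\xi\|^2\Big),\tag{5}$$
with $y$ unconstrained. For small $\delta$ we have $\|\nabla^2Q_\delta\|\le20$, and so $\|\nabla^2f\|\le1$. Moreover, $\|\xi\|^2+\|y\|^2\le3K^2\|\xi\|^2+2\|y-K\xi\|^2$. Thus, for $\mu\in(0,1]$,
$$\nabla^2Q_\delta\succeq\mu I\quad\Longrightarrow\quad\nabla^2f\succeq\frac{\mu}{6K^4}I.\tag{6}$$
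The same implication holds for the reduced Hessians on any face.

**Lemma 2.3.** *Suppose that A3 holds and let $\xi^k=(z^k,0,0)$. If $\delta$ is small enough, then, for each $k<T$, Algorithm 1 with $\epsilon=0$ applied to (5) goes from $(\xi^k,K\xi^k)$ to $(\xi^{k+1},K\xi^{k+1})$ in one leaving iteration and $J+2$ Newton iterations. At the start of each of these iterations,*
$$\|\nabla_\Omega f\|\ge\frac{\|w(z^k)\|}{14K^3}.\tag{7}$$

*Proof.* Asymptotic notation refers to $\delta\to0$ with all other data fixed, uniformly in the choices made by the algorithm. Let $a=k\bmod2$ and $b=b_{k+1}$.

*The leaving iteration.* At $\xi^k$ we have $\nabla_xQ_\delta=\nabla q(z^k)$. The only added variables with negative partial derivatives are $p_{k+1}$, with derivative $-\delta$, and the $u_{aj}$, with derivatives $-\delta^{j+2}$. By Lemma 2.2(a), applied to $Q_\delta$, the leaving iteration produces a point $(\xi^k+\Delta,K\xi^k)$ at which these variables are free. Estimate (1) does not use convexity, so
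$$p_{k+1}=\Theta(\delta),\qquad u_{aj}=\Theta(\delta^{j+2}),\qquad\|\Delta\|=\Theta(1).\tag{8}$$
By (1) and the bound on $\|\Delta\|$, the variables in $\mathcal G(z^k)$ are bounded away from their bounds, uniformly in $\delta$.

*The test in Step 1.* Consider any point within $O(\delta)$ of $(\xi^k+\Delta,K\xi^k)$ whose face differs only in that some added variables have returned to zero. For those variables, both $\Delta_i$ and $\partial_iQ_\delta(\xi^k)$ are $O(\delta)$. The proof of (4) therefore gives
$$\|\nabla^I_\Omega f\|\ge\nu K\|\Delta\|-O(\delta),\qquad\|\nabla^A_\Omega f\|\le20\nu\|\Delta\|+O(\delta).$$
Hence Step 3 is selected at every such point.

At $(\xi^k,K\xi^k)$ we have $\|\nabla_\Omega f\|\ge\nu\|w(z^k)\|$. Since $\nabla_\Omega f$ is 3-Lipschitz, at the points just considered its norm is at least
$$\max\Big\{\nu\|w(z^k)\|-3\|\Delta\|,\ \frac{\|\Delta\|}{2K}\Big\}-O(\delta)\ge\frac{\nu\|w(z^k)\|}{6K+1}-O(\delta).$$
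Thus (7) holds at all these points.

*The Newton points.* Consider a face whose free variables are $y$, those in $\mathcal G(z^k)$, $p_{k+1}$, and some of the $u_{aj}$. By A3, on its affine hull,
$$q(x)\ge q(z^{k+1})+\tfrac12\big([Vx]_{k+1}-b\big)^2,\tag{9}$$
with equality on the line through $z^k$ and $z^{k+1}$. For directions $(d,p_{k+1},u)$ in the face, the quadratic form of $\nabla^2Q_0$ is at least
$$\tfrac12\langle\nabla^2q\,d,d\rangle+\tfrac12p_{k+1}^2+\|u\|^2,\tag{10}$$
so it is positive definite. The function $\frac12(v-b)^2+\frac12p^2+\frac12pv$ is minimized at $v=4b/3$, $p=-2b/3$. It follows that the Newton point satisfies
$$\hat x=z^k+\tfrac43(z^{k+1}-z^k)+O(\delta),\qquad\hat p_{k+1}=-\tfrac23b+O(\delta),\qquad\hat y=K\hat\xi.$$
Since $c_a(z^k)=0$ and $c_a(z^{k+1})=1$, each free $u_{aj}$ has
$$\hat u_{aj}=-\delta\big(c_a(\hat x)-\delta^{j+1}\big)=-\tfrac43\delta+O(\delta^2).$$

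Projection sets $p$ and $u$ to zero but does not change $\hat y$. By (9), the value of $f/\nu$ at the projected point is at least
$$q(z^k)-\tfrac12b^2+\tfrac29K^2b^2-O(\delta)>q(z^k).$$
The current value of $f/\nu$ is at most $q(z^k)$. Hence Step 3 rejects the projected point and takes $t$ to be the largest feasible stepsize.

*The order in which bounds are reached.* Suppose that the free added variables are $p_{k+1},u_{a1},\dots,u_{ai}$, with the sizes in (8). Along the Newton direction, $u_{aj}$ reaches zero at stepsize $\Theta(\delta^{j+1})$ and $p_{k+1}$ does so at stepsize $\Theta(\delta)$. Any other variable needs a stepsize bounded away from zero to reach a bound.

The accepted stepsize, including an extrapolation factor of at most $2^m$, is therefore $\Theta(\delta^{i+1})$. It fixes only $u_{ai}$ if $i\ge1$, and only $p_{k+1}$ if $i=0$. It moves the iterate by $O(\delta)$ and preserves (8) for the added variables that remain free.

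By induction, $J+1$ Newton iterations fix $u_{aJ},\dots,u_{a1},p_{k+1}$, in this order. Step 3 is then selected once more. The Newton point is now $(\xi^{k+1},K\xi^{k+1})$, and it is accepted as in Lemma 2.2(b). ∎

A first consequence is that Theorem 2.5 of [2] is sharp. Here the safeguards $a_1$ and $a_2$ stay fixed as $\epsilon\to0$.

**Theorem 2.4.** *Let $0<\epsilon\le1/(15K^3)$ and $n\ge\epsilon^{-2}$. There is a quadratic problem in $n$ variables, satisfying $\|\nabla^2f\|\le1$ and A2, on which Algorithm 1 performs at least $n\epsilon^{-2}/(3600K^6)$ iterations. All reduced Hessians used by the method have their eigenvalues in $[1/(18K^4),1]$.*

*Proof.* Let $\beta=15K^3\epsilon$ and $T=\lfloor\beta^{-2}\rfloor$. On $B=[0,\beta]^T$ consider
$$q(x)=\sum_{i=1}^T\big(\tfrac12x_i^2-x_{i-1}x_i\big),\qquad x_0:=\beta.$$
Let $z^k$ have its first $k$ entries equal to $\beta$ and the others zero. For $k<T$ we have $w(z^k)=-\beta e_{k+1}$ and $\partial_{k+1}q(z^{k+1})=0$. Thus A3 holds with $V=I$ and $b_k=\beta$.

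Take $J=\lfloor n/8\rfloor$ in (5) and start at the origin. This uses $4T+4J\le n$ variables. For each missing variable, add an unconstrained term $s^2/2$ started at $s=0$; such variables never move.

On the feasible set, $Q_\delta\ge-T\beta^2-O(\delta)$, while $Q_\delta(0)=0$. Hence A2 holds. By (10), the reduced Hessians of $Q_\delta$ that occur are at least $I/3$ for small $\delta$, and (6) gives the eigenvalue bound. Finally, (7) prevents termination during the first $T(J+3)\ge n/(16\beta^2)$ iterations. ∎

The experiments in [2] use $\theta=0.1$ and $a_1=10^8$. Then $18K^4<5\cdot10^6<a_1$, so the theorem covers those parameters.

### 2.3 Example that attains the factor $\kappa$

We next construct a strictly convex chain along which the gradient decays like $\gamma^k$, although the condition number is only $O(1/(1-\gamma))$. The variables come in triples. Each link releases the next triple in full, together with one member of every distant triple. The chosen member must change at each link, and the choices must be irregular enough to keep the Hessian bounded.

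The following variant of the Rudin–Shapiro construction [25] provides these choices. Let $\omega=e^{2\pi\mathrm i/3}$.

**Lemma 2.5.** *There is a sequence $\chi_0,\chi_1,\ldots$ in $\{0,1,2\}$ with $\chi_{l+1}\ne\chi_l$ for all $l$, such that $\Phi(z)=\sum_{l\ge0}\omega^{\chi_l}z^l$ satisfies*
$$|\Phi(z)|\le\frac{35}{\sqrt{1-|z|}}\qquad(|z|<1).$$

*Proof.* We define words $A^r_0,A^r_1,A^r_2$ over the alphabet $\{1,\omega,\omega^2\}$. Let $A^0_a=(1)$, and let $A^{r+1}_a$ be the concatenation
$$A^r_0,\ \ast,\ \omega^aA^r_1,\ \ast,\ \omega^{2a}A^r_2,$$
where each $\ast$ is a letter different from both of its neighbors. Adjacent letters are always distinct. The words of level $r$ have a common length of at least $3^r$. Each $A^r_0$ is a prefix of $A_0^{r+1}$, so these words define an infinite sequence $(\omega^{\chi_l})$.

Identify a word with the polynomial having its letters as coefficients, and fix $|z|=1$. Let $F_r$ be the Euclidean norm of $(A^r_a(z))_{a=0}^2$. The matrix $(\omega^{ab})/\sqrt3$ is unitary, so $F_{r+1}\le\sqrt3F_r+2\sqrt3$. By induction, $F_r\le7\cdot3^{r/2}-5$.

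Let $G_r$ be the largest modulus at $z$ of a prefix of a word of level $r$. Then $G_0=1$ and $G_{r+1}\le G_r+2F_r+2$, which gives $G_r\le20\cdot3^{r/2}$. Hence the prefix $\Phi_N$ of length $N$ satisfies $|\Phi_N(z)|\le20\sqrt{3N}\le35\sqrt N$. For $0\le\gamma<1$, summation by parts and Jensen's inequality yield
$$|\Phi(\gamma z)|\le(1-\gamma)\sum_{N\ge1}\gamma^{N-1}\,35\sqrt N\le\frac{35}{\sqrt{1-\gamma}}.\qquad∎$$

With this sequence we can build the chain.

**Lemma 2.6.** *Let $\gamma\in[1/2,1)$, $T\ge1$, and $b_j=\sqrt{1-\gamma}\,\gamma^{j-1}$. There is a quadratic $q$ on $\mathbb R_+^{3T}$ satisfying A3 with $z^0=0$, such that $\|w(z^k)\|\ge b_{k+1}$ for $k<T$ and*
$$\nabla^2q\succeq V^\top V,\qquad\nabla^2q\succeq10^{-5}(1-\gamma)I.$$
*Moreover, $q(x)\ge\frac12\|Vx-b\|^2$ for all $x$, with equality at $x=0$.*

*Proof.* Index the variables as $x_{i,a}$, with $1\le i\le T$ and $a\in\{0,1,2\}$. Write
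$$x_{i,a}=\frac{s_i}{\sqrt3}+\sqrt{\frac23}\operatorname{Re}(\zeta_i\omega^a),\qquad s\in\mathbb R^T,\quad\zeta\in\mathbb C^T.$$
This change of variables is orthogonal: $\|x\|^2=\|s\|^2+\|\zeta\|^2$. Set $\sigma=\sqrt{1-\gamma}/50$ and $\tau=\sigma(\gamma-\sigma)$. Define the linear forms
$$\phi_j(x)=s_j+\sqrt3\,\tau\sum_{l=0}^{T-j-2}\gamma^l\,x_{j+2+l,\,\chi_l}\quad(1\le j\le T),\qquad\phi_{T+1}=0,$$
and let
$$[Vx]_j=\phi_j(x)-\gamma\phi_{j+1}(x),\qquad q(x)=\tfrac12\|Vx-b\|^2+\tfrac12\|\zeta\|^2.$$

*Spectrum.* Let $S$ be the $T\times T$ shift, $[Ss]_j=s_{j+1}$ with $s_{T+1}=0$. Then
$$(\phi_j(x))_{j=1}^T=s+\tau S^2(I-\gamma S)^{-1}s+E\zeta,\qquad E\zeta=\sqrt2\,\tau\operatorname{Re}\big(S^2\Phi(\gamma S)\zeta\big).$$
The norm of a Toeplitz matrix is at most the maximum modulus of its symbol on the unit circle. By Lemma 2.5, $\|E\|\le35\sqrt2\,\sigma/\sqrt{1-\gamma}\le1$. Multiplying by $I-\gamma S$, we obtain
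$$Vx=Rs+(I-\gamma S)E\zeta,\qquad R=I-\gamma S+\tau S^2=(I-\sigma S)\big(I-(\gamma-\sigma)S\big).$$
Since $\|R\|\le3$, we have $\|V\|^2\le13$ and $\|\nabla^2q\|\le14$.

The factorization gives $\|R^{-1}\|\le2/\sigma$. Thus $\|s\|\le(2/\sigma)(\|Vx\|+2\|\zeta\|)$, and
$$\|x\|^2\le\frac{21}{\sigma^2}\big(\|Vx\|^2+\|\zeta\|^2\big).$$
As $\sigma^2/21\ge10^{-5}(1-\gamma)$, the lower bound on the Hessian follows.

*Chain.* Define $z^k$ by $\zeta=0$ and $s=R^{-1}(b_1,\dots,b_k,0,\dots,0)$. The factorization shows that $R^{-1}$ is upper triangular and nonnegative, with unit diagonal. Hence $z^k$ is positive on the first $k$ triples and zero on the others. Also $Vz^k=(b_1,\dots,b_k,0,\dots,0)$.

Because $\gamma b_j=b_{j+1}$, the gradient telescopes:
$$\nabla q(z^k)=-\sum_{j>k}b_j(\nabla\phi_j-\gamma\nabla\phi_{j+1})=-b_{k+1}\nabla\phi_{k+1}.$$
The vector $\nabla\phi_{k+1}$ is nonnegative. For $k<T$ its norm is at least one, and its support consists of triple $k+1$ and the variables $(i,\chi_{i-k-3})$ with $i\ge k+3$. So $z^k$ is face-stationary, $\|w(z^k)\|\ge b_{k+1}$, and
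$$\mathcal G(z^k)=\{\text{triples }1,\dots,k+1\}\cup\{(i,\chi_{i-k-3}):i\ge k+3\}.$$
The gradient at $z^{k+1}$ is supported on triple $k+2$ and the variables $(i,\chi_{i-k-4})$ with $i\ge k+4$. Consecutive terms of $\chi$ differ, so this support misses $\mathcal G(z^k)$. Since $z^{k+1}-z^k$ is supported on the first $k+1$ triples, (2) holds. The other claims follow from the definition of $q$ and from $q(z^k)=\frac12\sum_{j>k}b_j^2$. ∎

Combining this chain with Lemma 2.3, we match both bounds of Lemma 2.1.

**Theorem 2.7.** *Let $C=5000K^6$, a constant that depends only on $\theta$. Suppose that $\epsilon>0$, $\kappa^{-1}+\epsilon^2\le1/(2C)$, and $n\ge16+\Lambda$. There is a quadratic problem in $n$ variables, satisfying A1 and A2, on which Algorithm 1 performs at least $\Lambda/(4C)$ leaving iterations and at least $n\Lambda/(32C)$ iterations. In this range, the worst-case number of iterations under A1 and A2 is therefore*
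$$\Theta\left(n\,\kappa\log\Big(1+\frac1{\kappa\epsilon^2}\Big)\right),$$
*with constants depending only on the parameters $\theta,\rho,\lambda_{\min},\lambda_{\max}$.*

*Proof.* Apply Lemma 2.6 with
$$1-\gamma=C(\kappa^{-1}+\epsilon^2),\qquad T=\lceil\Lambda/(4C)\rceil.$$
Form (5) with $J=\lfloor n/8\rfloor$ and start at the origin. This uses $8T+4J\le n$ variables, and we complete the dimension as in Theorem 2.4.

Since $\nabla^2q\succeq V^\top V$, the quadratic form of $\nabla^2Q_0$ is at least $\frac12\langle\nabla^2q\,x,x\rangle+\frac12\|p\|^2+\|u\|^2$. For small $\delta$, (6) and $K\ge20$ give
$$\nabla^2f\succeq\frac{10^{-5}(1-\gamma)}{18K^4}I\succeq\frac{1-\gamma}{C}I\succeq\kappa^{-1}I.$$
Thus A1 holds. Next, $\|b\|\le1$ and $Q_\delta(0)=\frac12\|b\|^2$, while
$$Q_0\ge\tfrac12\|Vx-b\|^2-\tfrac18\|Vx\|^2\ge-\tfrac16\|b\|^2.$$
The unconstrained minimum of $Q_\delta$ is continuous at $\delta=0$, so A2 holds for small $\delta$.

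Let $\eta=1/(\kappa\epsilon^2)$. For $k<T$ we have $k<\Lambda/(4C)$. Using $\log(1/\gamma)\le2(1-\gamma)$, we get
$$2k\log(1/\gamma)<\Lambda(\kappa^{-1}+\epsilon^2)=(1+\eta^{-1})\log(1+\eta)\le1+\log(1+\eta).$$
By (7), throughout the $k$th link,
$$\|\nabla_\Omega f\|^2\ge\frac{(1-\gamma)\gamma^{2k}}{196K^6}\ge e\,\epsilon^2(1+\eta)\gamma^{2k}>\epsilon^2.$$
The method therefore completes all $T$ links. This takes $T$ leaving iterations and $T(J+3)\ge n\Lambda/(32C)$ iterations in total. ∎

**Remark 2.8.** Each iteration evaluates a gradient, so the lower bounds also apply to oracle calls.

The factor $\kappa$ cannot be removed by treating the boundary more carefully. Consider the idealized method that releases all bounds with wrong multipliers and then minimizes exactly over the *closure* of the resulting face. By (2), it follows the chain of Lemma 2.6.

For that method the example does not depend on degeneracy. Add $\sum_{i,a}\delta^{T+1-i}x_{i,a}$ to $q$. The minimizer over the first $k$ triples moves by $O(\delta^{T+1-k})$, and the multipliers of triple $i>k$ increase by $\delta^{T+1-i}(1+O(\delta))$. For small $\delta$, all zero multipliers become positive and all negative ones remain negative. The same faces are then visited for an open set of data.

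### 2.4 Example with exponentially many faces

In Theorem 2.7, the number of leaving iterations does not exceed the dimension. We now construct chains of exponential length.

The induction traverses a given chain forwards, backwards, and forwards again. Each reversal is caused by a switch that operates only when two of its variables are free together. While the old chain advances, the parity of its index releases these two variables alternately, and the switch has to wait. The use of reflection goes back to [18]. Delaying a profitable move by means of a faster process is reminiscent of Friedmann's lower bound for strategy improvement [16].

We denote by $\mathbf 0$ and $\mathbf 1$ the vectors of zeros and ones.

**Lemma 2.9.** *For every $r\ge0$, there is a strictly convex quadratic $q$ on $[0,1]^{8r}$ with a chain of length $3^{r+1}-3$ from $\mathbf 0$ to its minimizer $\mathbf 1$. The entries of $\nabla^2q$ and $\nabla q(\mathbf 0)$ are integers with $O(r^2)$ bits.*

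*Proof.* Write $H=\nabla^2q$ and $h=\nabla q(\mathbf 0)+\nabla q(\mathbf 1)$. Along with the chain $z^0,\dots,z^T$, whose length is even, we construct an integer vector $\pi$ and integers $A,D\ge1$ such that, for all $k$ and $x$,
$$\begin{gathered}\langle\pi,z^k\rangle=k\bmod2,\qquad\|h\|_1\le A,\qquad\|\pi\|_\infty\le D,\\ \langle h,x\rangle^2\le A\langle Hx,x\rangle,\qquad\langle\pi,x\rangle^2\le D\langle Hx,x\rangle.\end{gathered}\tag{11}$$
For $r=0$ there are no variables, $T=0$, and $A=D=1$.

Suppose that level $r$ has been constructed. Then $\langle\pi,\mathbf 1\rangle=0$ and $\nabla q(x)+\nabla q(\mathbf 1-x)=h$. Convexity and $\nabla q(\mathbf 1)\le0$ give
$$\langle h,z^k\rangle\le\langle\nabla q(\mathbf 0),z^k\rangle\le q(z^k)-q(\mathbf 0)\le0.\tag{12}$$

*Construction.* Let $C_0=5000$, and let $C_1>4C_0$ be a sufficiently large absolute integer. Set $M=C_1A$, $P=C_1MD$, and $t=1/(2P+1)$. For $u\in\mathbb R^4$ and $e\in\mathbb R$, define the switch
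$$\psi(u,e)=4P\big[(u_1-u_2)^2+(u_1-u_3)^2\big]+4(u_1-1)^2+8e(u_1-u_2)+\tfrac12u_4^2+u_4(1-2u_3).$$
With $c'=(t,0,0,0)$ and $c''=(1,1,1,0)$, differentiation gives
$$\begin{aligned}\nabla_u\psi(\mathbf 0,e)&=(8e-8,-8e,0,1),&\nabla_u\psi(c',0)&=(0,-8Pt,-8Pt,1),\\ \nabla_u\psi(c'',0)&=(0,0,0,-1),&\nabla_u\psi(\mathbf 1,e)&=(8e,-8e,-2,0).\end{aligned}$$
The quadratic of level $r+1$ has new variables $u,v\in[0,1]^4$ and is given by
$$\tilde q(x,u,v)=q(x)+u_4\langle h,\mathbf 1-x\rangle+v_4\langle h,x\rangle+M\Big[C_0\psi(u,\langle\pi,x\rangle)+\psi(v,-\langle\pi,x\rangle)+16(1-u_4)v_1\Big].$$

*Strict convexity.* Let $N(u)=P(u_1-u_2)^2+(u_1-u_3)^2+u_1^2+u_4^2$. We have
$$4|u_3u_4|\le6u_3^2+\tfrac23u_4^2\le7u_1^2+42(u_1-u_3)^2+\tfrac23u_4^2.$$
Since $P\ge6$, the quadratic form of $\nabla^2_{uu}\psi$ is at least $N(u)/3$. In addition, $32|u_4v_1|\le1536u_4^2+v_1^2/6$.

Put $X^2=\langle Hx,x\rangle$ and $Y^2=N(u)+N(v)$. By these estimates and (11), the quadratic form of $\nabla^2\tilde q$ is at least
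$$X^2+\tfrac M6Y^2-C_2\big(\sqrt A+M\sqrt{D/P}\big)XY,$$
where $C_2$ depends only on $C_0$. The expression in parentheses equals $2\sqrt{M/C_1}$. For $C_1$ large enough, the form is therefore at least
$$\tfrac12X^2+\tfrac M{12}Y^2,\tag{13}$$
which is positive definite.

*Chain.* We have
$$\nabla_x\tilde q=\nabla q(x)-(u_4-v_4)h+8M\big[C_0(u_1-u_2)-(v_1-v_2)\big]\pi.$$
The table lists the points of the new chain in order. In rows 1, 4, and 7, the index $k$ runs from $0$ to $T$ and $e=k\bmod2$. In the last two columns, each component is shown up to a positive factor. The symbols $\oplus$ and $\ominus$ stand for a nonnegative and a nonpositive number, respectively. These signs follow from (12) and $\|h\|_1\le M$.

| | $(x,u,v)$ | $\nabla_x\tilde q$ | $\nabla_u\tilde q$ | $\nabla_v\tilde q$ |
|---|---|---|---|---|
| 1 | $(z^k,\mathbf 0,\mathbf 0)$ | $\nabla q(z^k)$ | $(e-1,-e,0,\oplus)$ | $(1-e,e,0,\oplus)$ |
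| 2 | $(\mathbf 1,c',\mathbf 0)$ | $\nabla q(\mathbf 1)+8C_0Mt\pi$ | $(0,-1,-1,1)$ | $(1,0,0,\oplus)$ |
| 3 | $(\mathbf 1,c'',\mathbf 0)$ | $\nabla q(\mathbf 1)$ | $(0,0,0,-1)$ | $(1,0,0,\oplus)$ |
| 4 | $(\mathbf 1-z^k,\mathbf 1,\mathbf 0)$ | $-\nabla q(z^k)$ | $(-e,e,-1,\langle h,z^k\rangle)$ | $(e-1,-e,0,\oplus)$ |
| 5 | $(\mathbf 0,\mathbf 1,c')$ | $-\nabla q(\mathbf 1)-8Mt\pi$ | $(0,0,-1,\ominus)$ | $(0,-1,-1,1)$ |
| 6 | $(\mathbf 0,\mathbf 1,c'')$ | $-\nabla q(\mathbf 1)$ | $(0,0,-1,\ominus)$ | $(0,0,0,-1)$ |
| 7 | $(z^k,\mathbf 1,\mathbf 1)$ | $\nabla q(z^k)$ | $(e,-e,-1,\ominus)$ | $(-e,e,-1,\langle h,z^k\rangle)$ |

Within rows 1, 4, and 7, the old variables in $\mathcal G$ are exactly those in $\mathcal G(z^k)$, and they satisfy (2) by induction. A new variable belongs to $\mathcal G$ only if its entry in the table is $e-1$, $-e$, or $e$ and is nonzero. Such an entry vanishes when the parity changes. Hence (2) holds within these rows.

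At the end of row 1 we have $\mathcal G=\{u_1\}$, and row 2 is the successor. In row 2, the new variables in $\mathcal G$ are $u_1,u_2,u_3$. The vector $\nabla q(\mathbf 1)$ is integer and nonpositive, and $\|8C_0Mt\pi\|_\infty\le4C_0/C_1<1$. Thus an old variable $x_i$ can belong to $\mathcal G$ only if $\partial_iq(\mathbf 1)=0$. All the corresponding derivatives vanish in row 3, as required.

In row 3 we have $\mathcal G=\{u_4\}$, and the derivative with respect to $u_4$ vanishes at the start of row 4 because $z^0=\mathbf 0$. The passage from row 4 through rows 5 and 6 to row 7 is the same, with $v$ in place of $u$ and the signs of the old derivatives reversed.

At the last point the gradient is nonpositive, so $\mathbf 1$ is the minimizer. The length of the chain is $3T+6=3^{r+2}-3$.

*Parity and size.* Define the integer vector $\tilde\pi$ by
$$\langle\tilde\pi,(x,u,v)\rangle=\langle\pi,x\rangle+(2P+1)(u_1-u_2)+u_4-(2P+1)(v_1-v_2)-v_4.$$
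Its values on the seven rows are $e,\,1,\,0,\,1-e,\,0,\,1,\,e$, so it gives the parity of the new index.

The vector $\tilde h=\nabla\tilde q(\mathbf 0)+\nabla\tilde q(\mathbf 1)$ consists of $h$ and eight entries of size $O(M)$. Consequently,
$$|\langle\tilde h,(x,u,v)\rangle|\le\sqrt A\,X+O(M)\,Y,\qquad|\langle\tilde\pi,(x,u,v)\rangle|\le\sqrt D\,X+O(\sqrt P)\,Y.$$
By (13), conditions (11) hold at the new level with $\tilde A=O(A)$ and $\tilde D=O(AD)$, where the constants are absolute. Thus $\log A=O(r)$ and $\log D=O(r^2)$, which bounds the size of the data. ∎

The exponential lower bound now follows from Lemma 2.2.

**Theorem 2.10.** *Fix $\theta\in(0,1)$ and let $n=16r$ with $r\ge1$. There is a strictly convex quadratic problem with bound constraints in $n$ variables, with integer data of $O(n^2)$ bits each, on which Algorithm 1 with $\epsilon=0$ reaches the minimizer after exactly $6(3^{n/16}-1)$ iterations. The problem does not depend on $\rho$, $m$, $\lambda_{\min}$, or $\lambda_{\max}$.*

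*Proof.* Take $q$ from Lemma 2.9 and let $L=\max\{1,\|\nabla^2q\|\}$. Form (3) with $\nu=1$ and an integer $K\ge L/(1-\theta)$ such that $K^2-L>2\|\nabla q(x)\|$ on the unit cube. An integer with $O(r^2)$ bits suffices.

Start at the origin. By Lemma 2.2, iterate $2k$ is $(z^k,Kz^k)$ for every $k\le T=3^{r+1}-3$. The odd iterates are not stationary because $\nabla_yf\ne0$ at them. Hence the minimizer is first reached at iteration $2T$. ∎

**Remark 2.11.** The idealized method of Remark 2.8 also follows the chain of Lemma 2.9, and so it also visits exponentially many faces. In all our examples the trial points stay in a bounded set once the parameters are fixed. Infinite bounds can therefore be replaced by sufficiently distant finite ones without changing the iterations considered.

## 3 Conclusion

We asked whether the complexity analysis of active-set Newton methods is pessimistic when it charges $n$ iterations for each useful step and gives no credit to Newton directions. For the method that leaves faces by SPG steps, it is not. The bound $\mathcal O(n\epsilon^{-2})$ is attained. On strictly convex quadratics of sufficiently large dimension, the exact order is $n\kappa\log(1+\kappa^{-1}\epsilon^{-2})$, and finite termination can take exponentially many iterations.

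The two factors have different causes. The factor $n$ disappears from Lemma 2.1 if an SPG step is forced after a fixed number of consecutive Newton iterations. The factor $\kappa$ and the exponential behavior remain even under exact minimization over closed faces.

The results concern exact arithmetic and exactly solved Newton systems, and the constants have not been optimized. Theorem 2.4 applies to the method of [2] with fixed safeguards. Theorem 2.7 applies to it when $a_1\ge\kappa$, and Theorem 2.10 applies when the safeguards are wide enough to leave the Newton directions unchanged. We have not treated coarsely truncated MINRES iterations, nor the factor $n$ in the second method of [2], which leaves faces by cubic regularization.
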